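\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\kmin}{k_{\min}}

\title{Strongly Budget Balanced Auctions for\\ Multi-Sided Markets with Arbitrary Recipes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-sided market, a deal brings together agents of several categories in the numbers given by a recipe. Gonen and Segal-Halevi (2020) designed truthful, individually-rational, strongly-budget-balanced auctions with asymptotically optimal gain-from-trade for markets with one recipe. Later work covers recipes that form a forest.

We allow any finite set of recipes, each with a public transaction cost. Suppose that values within each category are distinct, and that an optimal trade has $k$ deals and at least $\kmin$ agents of each category that it uses. We give two randomized, prior-free auctions that are individually-rational and strongly-budget-balanced. The first is dominant-strategy truthful and obtains, in expectation, a $1-O(1/\kmin)$ fraction of the optimal gain-from-trade; with one recipe it obtains $1-1/k$. The second uses ascending prices, is obviously truthful, and obtains a $1-O(\log^2(k+1)/\kmin)$ fraction. The hidden constants depend only on the recipes.

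The ascending auction randomizes while it raises the prices. This is necessary: for a certain set of three recipes, every ascending auction that randomizes only in its final choice of traders loses a constant fraction of the optimum on some arbitrarily large markets.
\end{abstract}

\section{Introduction}

When both sides of a market have private values, efficiency conflicts with the budget. Myerson and Satterthwaite \cite{MS83} showed that even one buyer and one seller cannot be made to trade efficiently, truthfully and voluntarily without a subsidy. McAfee \cite{M92} showed that the conflict fades in large markets. His double auction gives up at most one of the $k$ efficient deals and never runs a deficit. However, nearly all of its gain-from-trade (GFT) may end up with the auctioneer.

An auction is \emph{strongly-budget-balanced} (SBB) if the auctioneer neither adds nor keeps money. Segal-Halevi, Hassidim and Aumann \cite{SBBA} gave an SBB double auction whose expected GFT is at least $1-1/k$ of the optimum. Gonen and Segal-Halevi \cite{GS20} extended this guarantee to \emph{multi-sided} markets, where a deal may need, say, one buyer, two sellers and a carrier. Such a list is called a \emph{recipe}. They also gave an asymptotically optimal ascending-prices auction, which is \emph{obviously truthful} in the sense of Li \cite{Li17}.

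Their theorems require all deals to follow the same recipe. Yet a producer may have several ways to combine inputs, and one input may serve several products. They posed multiple recipes and transaction costs as open directions. The most general multi-recipe result that we know of is due to Gilor, Gonen and Segal-Halevi \cite{GGS23}, following \cite{GS21}. It requires the categories to form a forest whose root-to-leaf paths are the recipes. This paper removes the structural requirement.

\subsection{Our Contribution}

Fix any finite set of recipes, with a public transaction cost for each. Let $k$ be the number of deals in an optimal trade, and $\kmin$ the smallest positive number of agents that this trade takes from a category. The GFT bounds below are in expectation over the auction's lotteries, for values that are distinct within each category. Hidden constants depend only on the recipes. Both auctions are prior-free, individually-rational and SBB, and only traders pay or receive money.

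\begin{itemize}
\item \textbf{A direct auction} (Theorem~\ref{thm:direct}). It is dominant-strategy truthful and obtains $1-O(1/\kmin)$ of the optimum. It also has a bound with no hidden constant: $1-1/\kappa$, where $\kappa$ is the smallest positive number of deals of a recipe in an optimal \emph{fractional} trade, rounded up. With one recipe, this gives the $1-1/k$ guarantee of \cite{GS20}.
\item \textbf{An ascending auction} (Theorem~\ref{thm:clock}). It is obviously truthful and obtains $1-O(\log^2(k+1)/\kmin)$ of the optimum. In particular, it is asymptotically optimal whenever $\log^2(k+1)=o(\kmin)$, however many other agents are present.
\item \textbf{A barrier} (Theorem~\ref{thm:lower}). The ascending auctions of \cite{GS20,GGS23} raise prices deterministically and end with a lottery. For a certain set of three recipes, no auction of this form guarantees more than $149/150$ of the optimum, even as $k=\kmin\to\infty$ and even with a subsidy.
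\end{itemize}

The main difficulty is in the ascending auction. To know which price should rise, it needs information about agents who have not yet exited. But testing an agent may drive him out, and a price that was raised too far cannot be lowered to restore the budget. We therefore test small random \emph{batches}, raising only one price in each. The other prices in the batch stay low, so it can still trade internally with a balanced budget. Each round of tests loses logarithmically many deals and halves a bound on the number of inefficient agents who remain.

Theorem~\ref{thm:clock} widens the class of markets covered. For a single recipe or a forest it does not improve on the earlier ascending auctions, which are simpler and have no logarithmic factor.

\subsection{Paper layout}
Section~\ref{sec:model} contains the model and two lemmas on prices. Sections~\ref{sec:direct} and~\ref{sec:clock} describe and analyze the two auctions, and Section~\ref{sec:lower} proves the barrier. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:future} lists open questions.

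\section{Preliminaries}\label{sec:model}

\subsection{Agents and categories}
The set $N$ of agents is partitioned into categories $N_g$, $g\in G$. Let $d=|G|$, and write $P_g=P\cap N_g$ for $P\subseteq N$. A \emph{recipe} is a nonzero vector $r\in\mathbb Z_{\ge0}^G$. The market has a finite nonempty set $R$ of recipes. Let $A$ be the matrix whose columns are the recipes, and let $\rho=\max_g\sum_{r\in R}r_g$.

A \emph{deal} of recipe $r$ needs $r_g$ agents of each category $g$ and incurs a public cost $\tau_r\ge0$. The model of \cite{GS20} is the case $|R|=1$, $\tau=0$. Agent $i$ has a private value $v_i\in\mathbb R$ for taking part in a deal. His utility is this value minus his payment if he trades, and $0$ otherwise. Values are \emph{generic} if they are distinct within each category.

In our auctions non-traders pay nothing, and the payments in each deal of recipe $r$ sum to exactly $\tau_r$. Hence the auctions are SBB, and the GFT equals the sum of the traders' utilities. Individual rationality (IR) means that a truthful agent never has negative utility. SBB, IR and truthfulness will hold for every outcome of the lotteries.

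\subsection{Trades and Gains}
A \emph{trade} is a collection of disjoint deals. Its GFT is the sum of its agents' values minus the costs of its deals. Fix a trade $T$ with the maximum GFT, denoted $\OPT$. We assume that $T$ is nonempty, as otherwise there is nothing to approximate. It has $k$ deals. A category is \emph{used} if $T$ contains some of its agents, and $\kmin$ is the smallest number of agents that $T$ takes from a used category.

An \emph{optimal fractional trade} is the $x$-part of an optimal solution of
\[
\OPT^f=\max\Big\{\sum_i v_ia_i-\sum_r\tau_rx_r:\ \sum_{i\in N_g}a_i=(Ax)_g\ \ \forall g,\quad 0\le a\le1,\quad x\ge0\Big\}.
\]
Clearly $\OPT^f\ge\OPT$. Let $\kappa(x)=\min\{\lceil x_r\rceil:x_r>0\}$, with $\kappa(0)=1$. Throughout, $O(\cdot)$ hides constants that depend only on $A$.

\subsection{Prices}
A price vector $p\in\mathbb R^G$ is \emph{admissible} if $r\cdot p\le\tau_r$ for all $r\in R$. A recipe is \emph{tight} at $p$ if equality holds. The dual of the program above minimizes the convex function
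\[
F_v(p)=\sum_g\sum_{i\in N_g}(v_i-p_g)_+
\]
over admissible $p$, where $t_+=\max(t,0)$. Let $p^*=p^*(v)$ be the minimizer with the least Euclidean norm. It exists and is unique, since the minimizers form a nonempty closed convex set.

Call $i\in N_g$ \emph{high} if $v_i>p^*_g$ and \emph{low} otherwise. Let $q_g$ be the number of high agents in $N_g$, and $q_g^+$ the number with $v_i\ge p_g^*$. For generic values, $q^+_g\le q_g+1$. By complementary slackness, $x\ge0$ is an optimal fractional trade if and only if
\begin{equation}\label{eq:cs}
x\text{ is supported on recipes tight at }p^*,\quad\text{and}\quad q\le Ax\le q^+ .
\end{equation}
The \emph{surplus} of $i\in N_g$ is $(v_i-p^*_g)_+$. Let $u(S)$ and $\bar u(S)$ be the total and the average surplus of a set $S$, with $\bar u(\emptyset)=0$. Put $U_g=u(N_g)$.

\begin{lemma}\label{lem:dual}
$\OPT^f=\sum_gU_g$, and $\OPT\le\sum_{g\text{ used}}U_g$.
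\end{lemma}
\begin{proof}
The equality is strong duality. By admissibility, the cost of each deal of $T$ is at least the sum of its members' prices. So $\OPT\le\sum_g\sum_{i\in T\cap N_g}(v_i-p_g^*)$.
\end{proof}

For $P\subseteq N$, let $n_g(P,t)=|\{i\in P_g:v_i>t\}|$. A pair $(p,z)$ is a \emph{$\delta$-equilibrium of $P$} if $p\in\mathbb R^G$ is admissible, $z\in\mathbb R^R_{\ge0}$ is supported on recipes tight at $p$, and $|(Az)_g-n_g(P,p_g)|\le\delta$ for all $g$.

Two approximate equilibria may have very different prices, but their quantities are close. The proof uses the standard decomposition behind proximity theorems \cite{CGST86,HS90}.

\begin{lemma}\label{lem:prox}
There is a constant $\Delta\ge1$, depending only on $A$, such that:
\begin{enumerate}
\item[(a)] If $(p,z)$ and $(p',z')$ are $\delta$-equilibria of the same set $P$, then $\|Az-Az'\|_\infty\le2\delta\Delta$. Moreover, $z_r\le2\delta\Delta$ for each $r$ that is not tight at $p'$.
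\item[(b)] For generic values, $|T\cap N_g|$ differs from $q_g$ by at most $2\Delta+1$, for every $g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Require each coordinate of $(\zeta,A\zeta)$ to be $\ge0$, $\le0$ or $=0$. Each such pattern defines a rational polyhedral cone in $\mathbb R^R$, which has finitely many integer generators. Let $Z$ collect generators for all patterns, and put $\Delta=1+\sum_{\zeta\in Z}\|(\zeta,A\zeta)\|_\infty$. Every $\xi\in\mathbb R^R$ is then a sum $\sum\lambda_\zeta\zeta$ over a subset of $Z$, with $\lambda_\zeta>0$ and without cancellation: every nonzero coordinate of $(\zeta,A\zeta)$ has the sign of the same coordinate of $(\xi,A\xi)$.

(a) Decompose $\xi=z-z'$. Consider a term with $\lambda_\zeta>2\delta$, and let $w=A\zeta$. If $w_g>0$, then $(A\xi)_g>2\delta$, so $n_g(P,p_g)>n_g(P,p'_g)$ and $p_g<p'_g$. Likewise, $w_g<0$ implies $p_g>p'_g$. If $\zeta_r>0$, then $r$ is tight at $p$; if $\zeta_r<0$, then $r$ is tight at $p'$. Hence in the identity
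\[
\sum_gw_g(p_g-p'_g)=\sum_r\zeta_r\;r\cdot(p-p')
\]
all terms on the left are $\le0$ and all terms on the right are $\ge0$. So all terms vanish. This forces $w=0$, and $\zeta_r=0$ whenever $r$ is not tight at $p'$. Thus only terms with $\lambda_\zeta\le2\delta$ contribute to the quantities in (a).

(b) Let $z$ count the deals of each recipe in $T$. By optimality, $T$ takes the $(Az)_g$ highest-valued agents of each category. Let $x$ satisfy \eqref{eq:cs}, and decompose $z-x$. Suppose that some term has $\lambda_\zeta\ge2$ and $w=A\zeta\ne0$. Then $z-\zeta$ is a nonnegative integer vector. Replace $T$ by the best trade with these counts.
\begin{itemize}
\item If $w_g>0$, it keeps $(Az)_g-w_g\ge(Ax)_g+1\ge q_g+1$ agents of $g$. The dropped agents therefore have values strictly below $p_g^*$.
\item If $w_g<0$, it needs $(Az)_g-w_g\le(Ax)_g-1\le q_g$ agents of $g$. The added agents therefore exist and are high.
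\end{itemize}
The GFT rises by strictly more than $\sum_r\zeta_r(\tau_r-r\cdot p^*)$. This sum is nonnegative, because $\zeta_r<0$ implies $x_r>0$ and hence tightness. That contradicts the optimality of $T$. So $\|Az-Ax\|_\infty\le2\Delta$, and \eqref{eq:cs} completes the proof.
\end{proof}

\section{Direct Revelation with Arbitrary Recipes}\label{sec:direct}

Our running example uses the two recipes that \cite{GS20} singled out as a challenge. The categories are sellers, buyers and combiners, $R=\{(1,1,0),(2,0,1)\}$, and $\tau=0$. The values are:
\begin{itemize}
\item Sellers: $-1,-2,\ldots,-10$ and $-13$.
\item Buyers: $20,17,14,11,6$.
\item Combiners: $40,32,26,15$.
\end{itemize}
The optimal trade has four deals of the first recipe and three of the second, and $\OPT=105$.

\subsection{Equilibrium-price auction}\label{sub:direct}

\paragraph{Step 1: Prices.} Compute $p^*$ from the reports. Only high agents may trade, so an agent whose report equals his price is out.

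In the example, the dual optima are $(-s,s,2s)$ for $s\in[10,11]$. So $p^*=(-10,10,20)$, $q=(9,4,3)$ and $q^+=(10,4,3)$.

\paragraph{Step 2: Quantities.} Choose a solution $x\ge0$ of \eqref{eq:cs} with the largest $\kappa(x)$, by a fixed rule that sees only $q$, $q^+$ and the set of tight recipes. Put $z_r=(\lceil x_r\rceil-1)_+$.

In the example, $x=(4,3)$ and $z=(3,2)$.

\paragraph{Step 3: Lottery.} Order each category uniformly at random, independently of the reports. The first $(Az)_g$ high agents of each category $g$ trade and pay $p_g^*$, forming $z_r$ deals of each recipe $r$. If some category has too few high agents, nobody trades. We will see that this requires tied reports.

In the example, seven of nine sellers, three of four buyers and two of three combiners trade. The expected GFT is $\frac79\cdot45+\frac34\cdot22+\frac23\cdot38\approx76.8$.

\subsection{Proof of correctness}

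The key fact is that an agent cannot move the prices while remaining high.

\begin{lemma}\label{lem:local}
Let $v$ and $v'$ differ only in the report of $i\in N_g$. If both $v_i$ and $v_i'$ exceed $p_g^*(v)$, then $p^*(v')=p^*(v)$.
\end{lemma}
\begin{proof}
Let $p=p^*(v)$. In a neighborhood of $p$, the difference $F_{v'}-F_v$ is constant. So $p$ is a local minimizer of $F_{v'}$ on the admissible set, and by convexity a global one. The minimizer sets of $F_v$ and $F_{v'}$ therefore agree in this neighborhood. Hence $p$ locally minimizes the norm on the convex set of minimizers of $F_{v'}$, so it does so globally.
\end{proof}

\begin{theorem}\label{thm:direct}
For every finite recipe set and all public recipe costs, the auction of Subsection~\ref{sub:direct} is SBB, IR and dominant-strategy truthful. For generic values, its expected GFT is
\begin{enumerate}
\item[(a)] at least $(1-1/\kappa(x'))\,\OPT^f$ for every optimal fractional trade $x'$, and
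\item[(b)] at least $\big(1-(\rho+2\Delta+1)/\kmin\big)\,\OPT$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof.} Only tight recipes are used, which gives SBB. Only high agents trade, which gives IR.

\paragraph{Truthfulness:} Fix the random orders and the reports of everyone but $i\in N_g$. If no report makes $i$ high, he never trades. Otherwise, take any two reports that make him high. The larger one exceeds both resulting prices of $g$, so by Lemma~\ref{lem:local} the two reports give the same price vector $p$. They also give the same high agents, the same $q^+$, and hence the same trade. By Lemma~\ref{lem:local} again, the reports that make $i$ high are exactly those above $p_g$. So either $i$ never trades, or he trades at price $p_g$ exactly when he reports more than $p_g$. In both cases the true report is optimal.

\paragraph{Gain-from-trade:} If $(Ax)_g>0$, then $(Az)_g<(Ax)_g\le q_g+1$; otherwise $(Az)_g=0$. So $Az\le q$, and Step 3 succeeds. Each high agent of category $g$ trades with probability $(Az)_g/q_g$. The expected GFT is thus
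\[
\sum_{g:\,q_g>0}\frac{(Az)_g}{q_g}\,U_g .
\]
For (a), we have $z\ge(1-1/\kappa(x))x$, $Ax\ge q$ and $\kappa(x)\ge\kappa(x')$. Now apply Lemma~\ref{lem:dual}.

For (b), we may assume $\kmin>\rho+2\Delta+1$. Since $z_r\ge x_r-1$, we have $(Az)_g\ge q_g-\rho$. For a used category, Lemma~\ref{lem:prox}(b) then gives
\[
\frac{(Az)_g}{q_g}\ge1-\frac{\rho}{\kmin-2\Delta-1}\ge1-\frac{\rho+2\Delta+1}{\kmin}.
\]
Lemma~\ref{lem:dual} completes the proof.\hfill$\square$

\paragraph{Special cases.} With one recipe, let $k$ count the deals of positive gain in the greedy optimal trade, as in \cite{GS20}. The fractional gain is concave in the number of deals, and is larger at $k$ than at $k-1$. So every optimal $x$ exceeds $k-1$, and (a) gives $1-1/k$.

If $\OPT^f=\OPT$, then $T$ is itself an optimal fractional trade. In that case (a) holds with $\kappa$ equal to the smallest positive number of deals of a recipe in $T$. This applies to forests of $0/1$ recipes, where the linear program is a flow problem.

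\paragraph{Ties.} To handle equal values, number the agents, add $i\varepsilon$ to the report of agent $i$, and let $\varepsilon\downarrow0$. The vector $p^*$ is a semialgebraic function of $\varepsilon$, so the high agents, $q^+$ and the tight recipes are eventually constant. The prices in an executed deal are bounded above and have a fixed sum, so they are bounded and converge. SBB, IR and truthfulness pass to the limit. So do (a) and (b), for the optima that this tie-breaking selects. In particular, the single-recipe bound $1-1/k$ needs no genericity.

\section{Ascending Prices with Arbitrary Recipes}\label{sec:clock}

Each agent now faces a personal price, which starts at $-\infty$ as in \cite{GS20} and only rises. An \emph{active} agent may exit at any moment and cannot return. A truthful agent exits when the price reaches his value. A trader pays his current price.

In $r\cdot p$ we omit categories with $r_g=0$, so admissibility makes sense when some prices are $-\infty$. A price rise is skipped if its stopping condition already holds. If a rise never ends, which truthful play rules out, no further deals are made.

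\subsection{Settling a set of agents}
We use two subroutines. The first is essentially the ascending auction of \cite{GS20}, started from given prices.

\paragraph{Single-recipe clock.} The input is a recipe $r$, a set with $r_gc$ active agents of each category $g$, and their category prices $p$, where $r\cdot p\le\tau_r$. Run rounds $s=c-1,\ldots,0$. In round $s$, go over the categories with $r_g>0$, and raise $p_g$ continuously until at most $r_gs$ agents of $g$ are active. Stop as soon as $r\cdot p=\tau_r$. Then make as many deals as the active agents allow, choosing the traders uniformly at random in each category. If equality is never reached, make no deal.

\paragraph{Settlement.} The input is a set $Q$ whose active agents face an admissible vector of category prices, and a \emph{target} $z\in\mathbb R_{\ge0}^R$. Put $c_r=(\lfloor z_r\rfloor-\sigma)_+$, where $\sigma\ge0$ is the least integer such that every $Q_g$ has at least $(Ac)_g$ active agents. Give each recipe $r$ exactly $r_gc_r$ active agents of each category $g$, disjointly and uniformly at random. Run a separate single-recipe clock for each recipe. The other agents of $Q$ do not trade.

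\subsection{Ascending-prices auction}\label{sub:clock}

Let $\eta=1/(56\Delta)$ and $\alpha=108/\eta^2$. The auction keeps a \emph{pool} $P$ of active agents, their category prices $\ell$, a target $z$ and a \emph{scale} $m$. The scale is meant to bound the number of low agents in each category of the pool. Initially $P=N$, $\ell=-\infty$, $z=0$, and $m$ is the least power of two with $m\ge\max(2,|N|)$.

\paragraph{Step 1: Stopping test.} Let $L=\lceil\alpha\ln(m+|P|)\rceil$. If $m<dL^2$, settle $P$ with target $z$ and end. Otherwise put $B=\lfloor m/L\rfloor$ and $M=\lceil2m/B\rceil$, and run a \emph{phase}, which consists of Steps 2--6.

\paragraph{Step 2: Batches.} Draw $d$ disjoint batches $Q^g\subseteq P$, one for each $g\in G$, uniformly at random. Each batch has $\lfloor|P_f|/B\rfloor$ agents of every category $f$. They keep their prices $\ell$.

\paragraph{Step 3: Tests.} In batch $Q^g$, raise only the price of category $g$. Stop when $M$ agents have exited, or no agent of $g$ is left in the batch, or a recipe with $r_g>0$ is tight at the batch's prices. Let $b_g$ be the price reached, or $+\infty$ if no agent of $g$ is left. For real $t\le b_g$, define
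\[
\hat n_g(t)=|P_g|-B\cdot(\text{number of exits in this test at prices}\le t).
\]

\paragraph{Step 4: Estimate.} By a fixed rule, find an admissible $\hat p\in\mathbb R^G$ with $\hat p\le b$, and $\hat z\ge0$ supported on recipes tight at $\hat p$, such that
\[
|(A\hat z)_g-\hat n_g(\hat p_g)|\le2\eta m\qquad\text{for all }g.
\]
If there is no such pair, end the auction with no further deals.

\paragraph{Step 5: Settlement.} Settle each batch with target $\hat z/B$. Remove the batches from the pool, and set $z=(1-d/B)\hat z$.

\paragraph{Step 6: Trimming.} For each $g$ in turn, raise $\ell_g$ until the pool has at most $(Az)_g+m/4$ active agents of $g$, or a recipe with $r_g>0$ is tight at $\ell$. Remove from the pool all who exited. Halve $m$ and return to Step 1.

\medskip
The tightness conditions in Steps 3 and 6 keep the price vectors admissible whatever the agents do. So every settlement gets a valid input. In every phase,
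\begin{equation}\label{eq:params}
L\le m/B\le2L,\qquad d\le B\le\eta m/2,\qquad M\le\min(3m/B,\,4L),\qquad 5dL\le m/16 .
\end{equation}

\subsection{Proof of correctness}

The four lemmas below assume generic values and truthful play. The vector $p^*$, the surpluses, and the words ``high'' and ``low'' always refer to the \emph{original} market. The auction does not know them.

\begin{lemma}\label{lem:single}
Let $r$ be tight at $p^*$. Run the single-recipe clock on a set $S$ with $r_gc$ agents of each category $g$, where $c\ge1$. Let $J\ge0$ be an integer such that each $S_g$ has at most $J$ low agents. Then the expected GFT is at least $\frac{(c-J-1)_+}{c}\,u(S)$.
\end{lemma}
\begin{proof}
The GFT is a sum of nonnegative utilities, so we may assume $c>J+1$. If round $c-J-1$ were completed, every category of $r$ would have lost a high agent. Then $r\cdot p>r\cdot p^*=\tau_r$, which is impossible. So the clock stops with $r\cdot p=\tau_r$ in a round $s\ge c-J-1$. At that time category $g$ has between $r_gs$ and $r_g(s+1)$ active agents. Each of them trades with probability at least $\frac{s}{s+1}\ge\frac{c-J-1}{c-J}$.

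Let $W$ consist of the $r_g(c-J)$ highest-valued agents of each $S_g$. They are all high. Since $r\cdot p=r\cdot p^*$,
\[
\sum_g\sum_{i\in S_g}(v_i-p_g)_+\ \ge\ \sum_g\sum_{i\in W_g}(v_i-p_g)\ =\ u(W)\ \ge\ \frac{c-J}{c}\,u(S).
\]
Multiplying by the trading probability proves the lemma.
\end{proof}

For an integer $J\ge1$, say that a settlement of $Q$ with target $z$ has \emph{error at most $J$} if:
\begin{itemize}
\item each $Q_g$ has at most $J$ low agents, and at most $J$ agents who have already exited;
\item $\big|(Az)_g-|Q_g|\big|\le J$ for each $g$; and
\item $z_r\le J$ for each $r$ that is not tight at $p^*$.
\end{itemize}

\begin{lemma}\label{lem:settle}
A settlement with error at most $J$ has expected GFT at least $\sum_g(|Q_g|-6\rho J)_+\,\bar u(Q_g)$.
\end{lemma}
\begin{proof}
At least $(Az)_g-2J$ agents of $Q_g$ are active. With $\sigma=2J$, each $(Ac)_g$ is either zero or at most $(Az)_g-2J$. So the chosen $\sigma$ is at most $2J$, and $c_r\ge z_r-2J-1$.

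The active agents are the highest-valued members of $Q_g$. A uniformly random one therefore has expected surplus at least $\bar u(Q_g)$. Apply Lemma~\ref{lem:single} to the recipes tight at $p^*$; the other clocks contribute a nonnegative amount. The expected GFT is at least
\[
\sum_g\bar u(Q_g)\sum_{r\text{ tight at }p^*}r_g\,(c_r-J-1)_+ .
\]
For tight $r$ we have $(c_r-J-1)_+\ge z_r-5J$, and for other $r$ we have $0\ge z_r-5J$. So the inner sum is at least $(Az)_g-5\rho J\ge|Q_g|-6\rho J$. It is also nonnegative.
\end{proof}

Fix a phase, a batch and a category $f$. Let $X(s)$ be the number of batch members among the $s$ lowest-valued agents of $P_f$. Call the phase \emph{accurate} if, for every batch and category,
\[
|B\,X(s)-s|\le\eta m\qquad\text{for all integers }0\le s\le\min(|P_f|,4m).
\]

\begin{lemma}\label{lem:accurate}
Given any history with a nonempty pool $P$, a phase is inaccurate with probability at most $8d^2/(m|P|)$.
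\end{lemma}
\begin{proof}
For $s\ge1$, $X(s)$ is hypergeometric, and its mean $\mu$ satisfies $s-B\le B\mu\le s$. By \eqref{eq:params}, it suffices that $|X(s)-\mu|\le t$ for $t=\eta m/(2B)$. The Chernoff bound $\Pr(|X-\mu|\ge t)\le2\exp(-t^2/(2\mu+t))$ also holds for sampling without replacement \cite[Theorem 4]{H63}. Here $2\mu+t\le9m/B$, so the bound is at most $2\exp(-\eta^2L/36)\le2(m+|P|)^{-3}$. Sum over the at most $4md^2$ choices of batch, category and $s$.
\end{proof}

Let $h_g(P)$ be the number of high agents in $P_g$.

\begin{lemma}\label{lem:phase}
Consider an accurate phase that starts with pool $P$. Suppose that
\begin{enumerate}
\item[(i)] $\ell\le p^*$, and each $P_g$ has at most $m$ low agents;
\item[(ii)] $(p^*,z^\circ)$ is an $\eta m$-equilibrium of $P$, for some $z^\circ$.
\end{enumerate}
Then Step 4 succeeds, and the following hold, where $P'$ is the pool after the phase.
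\begin{enumerate}
\item[(a)] Each batch is settled with error at most $4L$.
\item[(b)] No high agent exits in Step 6, and $|h_g(P')-(1-d/B)h_g(P)|\le5dL$ for all $g$.
\item[(c)] Condition (i) holds for $P'$ at scale $m/2$. Settling $P'$ with the new target would have error at most $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (i) and accuracy, each batch has at most $(1+\eta)m/B<M$ low agents of each category.

\emph{The tests go far enough.} We claim that $b\ge p^*$. If $M$ agents exit in the test of $g$, one of them is high, so $b_g>p_g^*$. If no agent is left, then $b_g=+\infty$. If a recipe $r$ with $r_g>0$ is tight, then $b_g\ge p_g^*$, since the batch's other prices are at most those of $p^*$ and $r\cdot p^*\le\tau_r$.

\emph{The estimates are close.} Let $t\le b_g$, and let $s$ be the number of agents of $P_g$ with value at most $t$. The number of exits at prices $\le t$ in the test of $g$ is $X(s)$, so $X(s)\le M\le3m/B$. If $s>4m$, accuracy would give $X(s)\ge X(4m)>3m/B$. So $s\le4m$, and
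\[
|\hat n_g(t)-n_g(P,t)|=|B\,X(s)-s|\le\eta m .
\]
It follows that $(p^*,z^\circ)$ is a valid choice in Step 4. It also follows that the chosen pair $(\hat p,\hat z)$ is a $3\eta m$-equilibrium of $P$. Apply Lemma~\ref{lem:prox}(a) to these two pairs. Since $6\eta\Delta+\eta\le1/8$,
\begin{equation}\label{eq:est}
|(A\hat z)_g-h_g(P)|\le m/8\ \text{ for all }g,\qquad \hat z_r\le m/8\ \text{ if $r$ is not tight at }p^*.
\end{equation}

\emph{The batches.} In each category, a batch $Q$ has at most $M\le4L$ low agents and at most $M$ exits. By (i) and \eqref{eq:est},
\[
\big|(A\hat z)_g/B-|Q_g|\big|\le\frac{9m}{8B}+1\le4L ,
\]
and $\hat z_r/B\le L$ for non-tight $r$. This proves (a).

Next, $|Q_g|$ lies between $h_g(P)/B-1$ and $h_g(P)/B+2L$, and at most $4L$ of its members are low. So $|h_g(Q)-h_g(P)/B|\le5L$. Let $h'_g$ be the number of high agents of $g$ in the pool after Step 5. Summing over the $d$ batches gives $|h'_g-(1-d/B)h_g(P)|\le5dL$. With \eqref{eq:params} and \eqref{eq:est}, this yields $|(Az)_g-h'_g|\le3m/16$ for the new target $z$.

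\emph{Trimming.} The threshold in Step 6 therefore lies in $[h'_g+m/16,\ h'_g+7m/16]$, and $m/16\ge1$. Agents exit one at a time. So if $\ell_g$ rises at all, at least $h'_g+1$ agents of $g$ stay active throughout. One of them is low, and hence $\ell_g<p^*_g$ throughout. Thus no high agent exits, $\ell\le p^*$ is preserved, and no recipe containing $g$ becomes tight. The count therefore does fall to the threshold, leaving at most $7m/16$ low agents. This proves (b) and the first part of (c). The second part follows from $\big|(Az)_g-|P'_g|\big|\le3m/16+7m/16$ and \eqref{eq:est}.
\end{proof}

\begin{theorem}\label{thm:clock}
For every finite recipe set and all public recipe costs, the auction of Subsection~\ref{sub:clock} is SBB, IR and obviously truthful. There is a constant $C$, depending only on $A$, such that for generic values its expected GFT is at least
\[
\Big(1-\frac{C\ln^2(k+1)}{\kmin}\Big)\,\OPT .
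\]
\end{theorem}

\noindent\emph{Proof.} Deals are made only by single-recipe clocks, at prices with $r\cdot p=\tau_r$. This gives SBB. A truthful agent is active only at prices below his value, which gives IR.

\paragraph{Obvious truthfulness:} Fix the lotteries. We must show that, at the first point where a deviation departs from truthful play, its best outcome is no better than the worst truthful outcome \cite{Li17}. An agent carries his price from the pool to a batch and then to a single-recipe clock, so it never falls. Truthful play yields at least $0$. Exiting early yields $0$. Staying once the price has reached his value yields at most $0$.

\paragraph{Gain-from-trade:} The GFT is never negative, so we may assume $\kmin\ge C\ln^2(k+1)$. Let $K=\sum_gq_g$ be the number of high agents, and put
\[
\Lambda=\ln K,\qquad D=125\,d\alpha\Lambda^2 .
\]
By Lemma~\ref{lem:prox}(b), $K=O(k)$. Taking $C$ large, the same lemma lets us assume that $K$ exceeds any given constant, and that
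\begin{equation}\label{eq:big}
q_g\ge\kmin/2\ge4D\qquad\text{for every used }g .
\end{equation}
Call a phase \emph{early} if $m>K^3$ and \emph{late} otherwise. There are at most $5\Lambda$ late scales. Call a run, or an initial part of one, \emph{regular} if all its phases are accurate and none of its early phases draws a high agent.

\smallskip
\emph{An invariant.} We show by induction that, whenever Step 1 is reached after a regular history, condition (i) of Lemma~\ref{lem:phase} holds and
\begin{equation}\label{eq:inv}
\|h(P)-\theta q\|_\infty\le D\quad\text{for some }\theta\in[3/4,1].
\end{equation}
We also show that condition (ii) holds if a phase follows. Initially, (i) and \eqref{eq:inv} are clear.

Suppose that (i) and \eqref{eq:inv} hold. Then $K/2\le|P|\le K+dm$. Let $x$ satisfy \eqref{eq:cs}. If an early phase follows, no high agent has yet left the pool. So $(p^*,x)$ is a $1$-equilibrium of $P$, which gives (ii). If a late phase follows, then $K/2\le m+|P|\le K^4$, so
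\begin{equation}\label{eq:late}
\alpha\Lambda/2\le L\le5\alpha\Lambda,\qquad m\ge dL^2\ge d\alpha^2\Lambda^2/4 .
\end{equation}
By \eqref{eq:inv}, $(p^*,\theta x)$ is a $(D+1)$-equilibrium of $P$. Since $\eta\alpha\ge6000$, we have $\eta m\ge D+1$, which again gives (ii).

If the history stays regular, Lemma~\ref{lem:phase} applies and restores (i). It remains to restore \eqref{eq:inv}. Early phases leave $h(P)$ unchanged. Each late phase multiplies it by $1-d/B$, up to an additive error of $5dL$. By \eqref{eq:late}, the errors so far total at most $5\Lambda\cdot25d\alpha\Lambda=D$. The scales are distinct powers of two, so over the late phases so far
\[
\sum\frac dB\ \le\ \sum\frac{10d\alpha\Lambda}{m}\ \le\ \frac{80}{\alpha\Lambda}\ \le\ \frac14 .
\]
Hence \eqref{eq:inv} holds with $\theta=\prod(1-d/B)$, and the induction is complete.

\smallskip
\emph{The run is regular with probability $1-O(1/K)$.} After a regular history, the phase of scale $m$ is inaccurate with probability at most $16d^2/(mK)$, by Lemma~\ref{lem:accurate}. These bounds sum to $O(1/K)$. An early phase has $|P|\le(d+1)m$, so it draws a high agent with probability at most $Kd/B=O(K\ln m/m)$. Over the powers of two above $K^3$, these bounds also sum to $O(1/K)$.

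\smallskip
\emph{The last settlement.} A regular run ends in Step 1, with $m<dL^2$ and $L\le\lceil\alpha\ln(K+(d+1)m)\rceil$. For large $K$ this forces $m<K$, and then $m=O(\Lambda^2)$. The initial scale is at least $K$, so some phase took place. By Lemma~\ref{lem:phase}(c), the last pool is settled with error at most $2m=O(\Lambda^2)$.

\smallskip
\emph{Adding up.} Settlements do not affect the pool, so regularity depends only on the draws in Step 2. Condition on draws that give a regular run. Every high agent then belongs either to exactly one late batch or to the last pool. Let $Q$ range over these sets, and let $J_Q$ be the error bound of $Q$ found above. By Lemma~\ref{lem:settle}, the conditional expected GFT is at least
\[
\sum_{g\text{ used}}\Big(U_g-6\rho\sum_QJ_Q\,\bar u(Q_g)\Big).
\]
Fix a used category $g$. After any regular history, \eqref{eq:big} and \eqref{eq:inv} give $|P_g|\ge q_g/2$, so $\bar u(P_g)\le2U_g/q_g$. This bounds $\bar u(Q_g)$ for the last pool. For a batch, $Q_g$ is a uniform subset of $P_g$ of prescribed size. So the same bound holds for the expectation of $\bar u(Q_g)$, given a regular history before its phase. As $\bar u\ge0$, discarding runs that become irregular later only decreases this contribution.

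There are at most $5d\Lambda$ late batches, each with $J_Q\le20\alpha\Lambda$, and the last pool has $J_Q=O(\Lambda^2)$. Irregular runs have nonnegative GFT. So the expected GFT is at least
\[
\sum_{g\text{ used}}U_g\Big(1-O\Big(\frac1K\Big)-O\Big(\frac{\Lambda^2}{q_g}\Big)\Big).
\]
Finally, $K\ge q_g\ge\kmin/2$ and $\Lambda=O(\ln(k+1))$. Lemma~\ref{lem:dual} completes the proof.\hfill$\square$

\section{Deterministic Price Paths}\label{sec:lower}

An ascending auction has a \emph{deterministic price path} if, for given agents and categories, the prices and the decision to stop are determined by the exits so far. Prices may be personal. At the end, a trade is chosen among the active agents, by any randomized rule that depends only on the history. No budget constraint is imposed.

\begin{theorem}\label{thm:lower}
Let $G=\{0,1,2,3\}$ and $\tau=0$, and let the recipes be
\[
r^1=(1,3,0,0),\qquad r^2=(1,0,3,1),\qquad r^3=(1,2,2,2).
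\]
For every ascending auction with a deterministic price path and every even $t\ge100$, there is a market with generic values and $k=\kmin=t$ in which truthful play gives expected GFT at most $\frac{149}{150}\OPT$.
\end{theorem}
\begin{proof}
The categories have $t,3t,3t,2t$ agents, respectively. An agent is either \emph{strong}, with value $16$, or \emph{weak}, with value $-4$. All agents of category $0$ are strong. We use three kinds of profile; agents not listed as strong are weak.
\begin{center}
\begin{tabular}{c|l|c|c}
Kind $j$ & Other strong agents & Prices $p$ & $\OPT$\\\hline
1 & none & $(15,-5,-4,-4)$ & $4t$\\
2 & $t$ in category 3 & $(12,-4,-5,3)$ & $20t$\\
3 & $2t$ in each of categories 1 and 2 & $(-30,10,10,-5)$ & $72t$
\end{tabular}
\end{center}
In kind $j$, the listed prices are admissible and $r^j$ is tight. Let $W$ be the set of agents whose value exceeds their price. Each does so by at least $1$, and $W$ forms exactly $t$ deals of recipe $r^j$. By admissibility, the GFT of any trade is at most the sum of value minus price over its members, with equality for $W$. So a trade that omits $s$ agents of $W$ loses at least $s$. No trade strictly contains $W$, since $W$ includes all of categories $0$ and $j$, and only $r^j$ uses category $j$ at that rate.

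To make the values generic, fix distinct $\varepsilon_i>0$ with sum below $1$, and add $\varepsilon_i$ to the value of agent $i$ in every profile. Then $W$ is still the only optimal set of traders, so $k=\kmin=t$. Omitting $s$ of its members loses at least $s-1$, and $\OPT\le72t+1$.

Run the auction on the profile of kind 1, listing simultaneous exits in any order. There are two cases.

\emph{Some category among $1,2,3$ loses $t/2$ agents.} Let $j$ be the first to do so. Up to that exit, each of these categories has lost at most $t/2$ agents. Every kind has at least $t$ weak agents in each of them. So there is a profile of kind $j$ in which all these exited agents are weak. Other values can only be higher than in kind 1, so the prices follow the same path up to that moment and these agents exit again. All of category $j$ lies in $W$, so at least $t/2$ agents of $W$ are omitted.

\emph{Each of these categories loses fewer than $t/2$ agents.} In each of categories 1 and 2, choose $2t$ of the more than $5t/2$ survivors uniformly at random and make them strong. The resulting profile is of kind 3. It produces the same history, and hence the same distribution over trades. A trade contains at most $4t$ agents of categories 1 and 2, and each is strong with probability at most $4/5$. So on average at least $4t/5$ of these $4t$ strong agents, all of whom lie in $W$, are omitted. The same bound holds for some fixed choice of the strong agents.

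In both cases the relative loss is at least $(t/2-1)/(72t+1)\ge1/150$.
\end{proof}

\section{Related Work}\label{sec:related}

The closest works are those of Gonen and Segal-Halevi \cite{GS20,GS21} and of Gilor, Gonen and Segal-Halevi \cite{GGS23}. We take the model and the single-recipe clock from \cite{GS20}. Theorem~\ref{thm:lower} shows that their auction format, a deterministic price path followed by a lottery, needs some restriction on the recipes.

Segal-Halevi, Hassidim and Aumann \cite{SBBA} charge an extreme equilibrium price, exclude an agent who sets it, and ration by lottery. They also treat spatially distributed markets with transit costs. Section~\ref{sec:direct} follows their idea; Lemma~\ref{lem:local} and the rounding in Step 2 extend it to all recipe sets. Hsu et al.\ \cite{HMRRV16} showed, in a different model, that genericity keeps the over-demand at equilibrium prices small.

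Babaioff and Nisan \cite{BN04}, Babaioff and Walsh \cite{BW05}, and Gonen, Gonen and Pavlov \cite{GGP07} extend trade reduction to supply chains and other domains. Chu and Shen \cite{CS06} handle transaction costs. The prior-free mechanisms in these works may leave a surplus with the auctioneer. Recent Bayesian results, such as \cite{BLWZ26}, give constant-factor GFT guarantees in matching markets and require priors.

Random sampling has been used to set prices in double auctions, for example in MUDA \cite{MUDA}. Its one-time split of the market gives a loss bound of order $\sqrt{\ln k/k}$. Loertscher and Mezzetti \cite{LM21} steer a double clock auction for one good using estimates from the agents who exited, under distributional assumptions. Our phases borrow from sampling-based selection \cite{FR75}, from proximity scaling \cite{HS90}, and from re-estimating prices on growing samples \cite{AWY14}. Testing one category per batch is what makes these methods compatible with an exact budget.

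General clock auctions were studied by Milgrom and Segal \cite{MS20}. D\"utting, Gkatzelis and Roughgarden \cite{DGR17} proved welfare lower bounds for deterministic ones. Afshinmehr et al.\ \cite{A26} determined the worst-case ratios for downward-closed constraints, and separated randomized from deterministic clocks. Their lower bounds concern feasibility constraints of a different kind. In Theorem~\ref{thm:lower} the recipes are fixed, the market is large, and a final lottery is allowed.

\section{Future Work}\label{sec:future}

\subsection{The rate of ascending auctions}
We do not know whether an obviously truthful SBB auction can obtain $1-O(1/\kmin)$ for every recipe set. Nor do we know whether $\kmin\to\infty$ alone suffices for its asymptotic optimality. The constants in Section~\ref{sec:clock} are large, and we have not tried to reduce them.

\subsection{Simpler price paths}
Our ascending auction may charge different prices to agents of one category. It would be useful to characterize the recipe sets for which one price per category, or a deterministic price path, is enough. Forests have both properties, while the recipes of Theorem~\ref{thm:lower} lack the second.

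\end{document}
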